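# Convergence of the Primal-Dual Cutting-Plane Method with Worst-Case or Projection Cuts: A Volume Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The main general theorem of Yang, Huang, Wu, Wang and Chiang on distributed robust optimization asserts that their primal-dual cutting-plane method converges monotonically and that its relative gap tends to zero. Read literally, the assertion is false: the cuts cannot be arbitrary, and the relative gap needs a nonzero optimal value. We prove the corrected statement for projection cuts and worst-case cuts, the two kinds those authors construct. The setting is theirs, with monotone constraints and a bounded nominal polytope. For positive right-hand sides and a finite concave objective, the proof rests on one volume comparison and one use of concavity. It needs no subsequences or continuity arguments, and it gives an explicit bound. Zero right-hand sides and logarithmic utilities are covered by an additional continuity step. We also include a short proof that the active-set algorithm for rate control terminates when the utility is strictly concave and the subproblems are solved exactly.

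## 1 Introduction

A robust linear constraint stands for one inequality per scenario, and a network can rarely enforce all of them at once. A cutting-plane method enforces a few and adds others as needed. Yang et al. [1] base their framework for distributed robust optimization on a primal-dual version of this method. Each relaxation gives an upper bound on the optimum, and a rescaling of its solution gives a lower bound. Their main general result [1, Theorem 2] says that the upper bounds decrease to the optimum and that the relative gap vanishes. How little is needed to prove this?

Some qualification is unavoidable. The statement in [1] allows any supporting hyperplane that cuts off the iterate, and Proposition 1 below refutes it in that generality. Conditions on the quality of cuts are classical [7,8,9], and Harwood et al. [5] gave a similar counterexample to a related claim. We prove the theorem for both kinds of cut constructed in [1], and we identify exactly the runs on which the gap closes.

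The shortest correct proofs known to us descend from Kelley [2], Cheney and Goldstein [3], and Blankenship and Falk [4]; see [5, Lemma 2] for a concise version. They extract a convergent subsequence and compare pairs of iterates to show that the violation vanishes. They then use continuity to show that the limit is feasible and optimal. The work closest to ours is that of Mutapcic and Boyd [6], who use a Lipschitz bound to separate badly infeasible iterates and count them by packing balls. In either approach, the gap of [1] requires a further step.

Our argument looks at one iteration. Let $x$ be the iterate and $P\subset\mathbb R^N_+$ the current polytope. Let $\delta x$ be the point where the segment from $0$ to $x$ leaves the robust feasible set. A worst-case cut through $\delta x$ with nonnegative coefficients cuts off

$$\delta x+(1-\delta)P,$$

which holds the fraction $(1-\delta)^N$ of the volume of $P$. If the feasible set has positive volume, these fractions must be summable. For a finite concave objective, the gap is at most a constant times $1-\delta$. For such cuts this is the whole argument, and it does not even use a norm. Projection cuts and signed coefficients need one more elementary estimate.

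Shrinking a convex body toward a point is a standard device. It appears in the analysis of the center-of-gravity method [10, Section 2.1] and in volume bounds for caps [11]. Our contribution is to apply it at the infeasible iterate and to tie the ratio to the rescaling factor that the algorithm already computes. We do not know of an earlier proof along these lines.

Section 2 gives the model, the counterexample and the proof. Section 3 treats the rate control example, and Section 4 concludes. No result of [1] is used.

## 2 General Framework

### 2.1 Optimization Model

For $1\le j\le M$, let $\mathcal A_j\subset\mathbb R^N$ be a compact uncertainty set containing the nominal row $\bar a_j$. Write

$$h_j(x)=\max_{a\in\mathcal A_j}a^Tx=\bar a_j^Tx+g_j(x),$$

where $g_j$ is the protection function. Each $h_j$ is subadditive and positively homogeneous. The robust problem is

$$\text{maximize } f(x)\quad\text{subject to } x\in X=\bigcap_j X_j,\qquad X_j=\{x\succeq0:\ h_j(x)\le b_j\}. \tag{1}$$

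We suppose that $X\neq\emptyset$ and denote the optimal value by $f^*$. The assumptions are as follows.

- **(A1)** Each $\bar a_j$ is nonnegative, and each $g_j$ is nondecreasing on $\mathbb R^N_+$.
- **(A2)** The nominal feasible set $P_1=\{x\succeq 0:\ \bar a_j^Tx\le b_j\ \forall j\}$ is bounded.
- **(A3)** Every $b_j$ is positive, and $f$ is real-valued and concave on $P_1$.

Assumption (A1) is the hypothesis under which [1] defines its lower bound. Assumption (A2) says that the relaxations are polytopes, as they are there. Section 2.4 removes (A3) for continuous objectives.

Under (A3), $X$ contains a small cube at the origin, so $\operatorname{vol}X>0$. A real-valued concave function on a polytope attains its minimum at a vertex, so $m=\min_{P_1}f$ is finite.

### 2.2 Primal-dual Cutting-plane Method

A *cut* for row $j$ at a point $y\succeq0$ outside $X_j$ is an inequality $w^Tx\le\beta$ that holds on $X_j$ and fails at $y$. The *effective* cuts of [1] are those that come from an affine minorant of $g_j$ on $X_j$ and whose hyperplane touches $X_j$. Two constructions appear there.

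- A **projection cut** is $(y-y')^T(x-y')\le0$, where $y'$ is the point of $X_j$ nearest to $y$. Projection is how [1] obtains an effective cut in general.
- A **worst-case cut** is $a^Tx\le b_j$, where $a\in\mathcal A_j$ and $a^Ty=h_j(y)$. The rate control algorithms of [1] use these cuts.

Since we study limits, we omit the stopping thresholds.

**Algorithm 1** *(Primal-dual cutting-plane method [1])* For $k=1,2,\dots$:

1. Find an exact maximizer $x^k$ of $f$ on $P_k$.
2. Set $\delta_{jk}=b_j/h_j(x^k)$ if $x^k\notin X_j$, and $\delta_{jk}=1$ otherwise.
3. Set $\tilde x_i^k=x_i^k\min_j\delta_{jk}$. The minimum is over the rows in which variable $i$ *occurs*, by which we mean $h_j(e_i)>0$ for the unit vector $e_i$.
4. Obtain $P_{k+1}$ from $P_k$ by adding a cut at $x^k$ for every violated row. Finitely many other linear inequalities valid on $X$ may be added too.

Define

$$\delta_k=\min_{1\le j\le M}\delta_{jk},\qquad \gamma_k=f(x^k)-f(\tilde x^k),\qquad \eta(k)=\frac{\gamma_k}{f(x^k)}.$$

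Thus $\eta(k)$ is the sub-optimality gap of [1].

Under (A1), the point $\tilde x^k$ is feasible. Indeed, fix $j$, and obtain $u$ from $\tilde x^k$ by zeroing the variables that do not occur in row $j$. Subadditivity and monotonicity give $h_j(\tilde x^k)\le h_j(u)\le h_j(\delta_{jk}x^k)\le b_j$. Since also $X\subseteq P_{k+1}\subseteq P_k$, we have

$$f(\tilde x^k)\le f^*\le f(x^{k+1})\le f(x^k). \tag{2}$$

Theorem 2 of [1] asserts that $f(x^k)\downarrow f^*$ and $\eta(k)\to0$. The second assertion needs $f^*\ne0$: if $f^*=0$, then (2) shows that $\eta(k)$ is undefined or at least $1$. Both assertions need a condition on the cuts.

**Proposition 1** *There is an instance satisfying (A1)–(A3), with $f^*=1/2$, and a run using only effective cuts for which $f(x^k)\to2/3$ and $\eta(k)\to1/4$.*

*Proof* Take $N=2$, $f(x)=x_1$, and one row with $\bar a=(1,1)$, $b=1$ and $\mathcal A=\{(1+u,1):|u|\le1\}$. Then $g(x)=|x_1|$ and $X=\{x\succeq0:2x_1+x_2\le1\}$. Put $u_k=(k-1)/(2k)$ and

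$$P_k=\{x\succeq0:\ (1+u_k)x_1+x_2\le1\}.$$

The maximizer is $x^k=(1/(1+u_k),0)$, and $\tilde x^k=(1/2,0)$. The inequality defining $P_{k+1}$ comes from the minorant $u_{k+1}x_1\le g(x)$, is tight at $(0,1)\in X$, and fails at $x^k$. It is therefore an effective cut. The limits follow from $u_k\to1/2$. ∎

**Comment 1** The proof in [1] observes that every infeasible point can be removed by some effective cut. The example shows that the algorithm need never choose that cut.

### 2.3 Convergence

The *depth* of a cut $w^Tx\le\beta$ added at iteration $k$ is

$$t=\frac{w^Tx^k-\beta}{\max_{z\in P_k}w^T(x^k-z)}. \tag{3}$$

It lies in $(0,1]$, because the points of $X\subseteq P_k$ satisfy the cut. Let $t_k$ be the largest depth at iteration $k$, with $t_k=0$ if $x^k\in X$.

**Theorem 1** *Assume (A1)–(A3). Suppose that, for some $\kappa>0$,*

$$t_k\ge\kappa(1-\delta_k)\quad\text{for all }k. \tag{4}$$

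*Then, with $C=f(x^1)-m$,*

$$\sum_{k\ge1}\gamma_k^N\le\Big(\frac C\kappa\Big)^N\ln\frac{\operatorname{vol}P_1}{\operatorname{vol}X}. \tag{5}$$

*In particular, $f(x^k)\downarrow f^*$ and $f(\tilde x^k)\to f^*$, and $\eta(k)\to0$ if $f^*\ne0$.*

*Condition (4) holds whenever every violated row receives a worst-case cut or a projection cut. For worst-case cuts with nonnegative coefficients, it holds with $\kappa=1$.*

*Proof* **Volume.** Let $w^Tx\le\beta$ be a deepest cut at iteration $k$. The set $K=(1-t_k)x^k+t_kP_k$ lies in $P_k$ by convexity. By (3), every $z\in P_k$ satisfies

$$w^T\big((1-t_k)x^k+t_kz\big)=w^Tx^k-t_k\,w^T(x^k-z)\ge\beta .$$

So $K$ meets $P_{k+1}$ only within a hyperplane, and

$$\operatorname{vol}P_{k+1}\le(1-t_k^N)\operatorname{vol}P_k\le e^{-t_k^N}\operatorname{vol}P_k .$$

This also holds when $t_k=0$. Since every $P_k$ contains $X$, multiplying these inequalities gives

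$$\sum_{k\ge1}t_k^N\le\ln\frac{\operatorname{vol}P_1}{\operatorname{vol}X}. \tag{6}$$

**Gap.** Since $\delta_kx^k\preceq\tilde x^k\preceq x^k$, we can write $\tilde x^k=\delta_kx^k+(1-\delta_k)z$ with $0\preceq z\preceq x^k$. The nominal rows are nonnegative, so $z\in P_1$. Concavity and (4) give

$$0\le\gamma_k\le(1-\delta_k)\big(f(x^k)-f(z)\big)\le C(1-\delta_k)\le Ct_k/\kappa .$$

Together with (6), this proves (5). Hence $\gamma_k\to0$, and the stated limits follow from (2).

**The two kinds of cut.** Suppose that $\delta_k=\delta_{jk}<1$, and let $a\in\mathcal A_j$ be worst-case at $x^k$, so that $b_j=\delta_k\,a^Tx^k$. If $a\succeq0$, the maximum in (3) is attained at $z=0$, and the worst-case cut has depth exactly $1-\delta_k$.

In general, let $L$ bound the Euclidean norms of all uncertain rows, and let $D=\operatorname{diam}P_1$. The distance from $x^k$ to the worst-case half-space is at least

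$$\big(h_j(x^k)-b_j\big)/L. \tag{7}$$

That half-space contains $X_j$. Hence the projection half-space, whose distance is $\operatorname{dist}(x^k,X_j)$, is at least as far away. By (3), a cut at distance $d$ has depth at least $d/D$. Since $h_j(x^k)-b_j\ge(1-\delta_k)b_j$, condition (4) holds with $\kappa=\min_jb_j/(LD)$. ∎

**Comment 2** Inequality (6) holds for arbitrary cuts, so the proof reaches every run on which the conclusion is true. Under (A1)–(A3), $\gamma_k\to0$ if and only if, for each $\epsilon>0$, the depths $t_k$ at iterations with $\gamma_k\ge\epsilon$ are bounded away from zero. If they are, (6) allows only finitely many such iterations. Conversely, if $\gamma_k\to0$, there are only finitely many, and each has $x^k\notin X$ and hence $t_k>0$.

**Comment 3** By (5), at most $(C/(\kappa\epsilon))^N\ln(\operatorname{vol}P_1/\operatorname{vol}X)$ iterations have $\gamma_k\ge\epsilon$. Like the bound in [6], this is exponential in the dimension. We do not claim that it is sharp.

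### 2.4 Degenerate Data and Logarithmic Utilities

If some $b_j$ vanishes, $X$ may have zero volume. If $f$ is logarithmic, then $m=-\infty$. The volume argument still applies after thickening the polytopes, but here we use continuity, as the classical proofs do.

**Proposition 2** *Assume (A2). Let $f:P_1\to[-\infty,\infty)$ be continuous with $f^*>-\infty$, and use worst-case or projection cuts. Then $f(x^k)\downarrow f^*$; this concerns only Steps 1 and 4 of Algorithm 1. If (A1) also holds, then $\gamma_k\to0$, and $\eta(k)\to0$ when $f^*\ne0$.*

*Proof* Let $B$ be the unit ball. Take a cut $w^Tx\le\beta$ with $\|w\|=1$ whose distance $d_k$ from $x^k$ is largest, and put $d_k=0$ if there is no cut. The set $P_k+B$ contains $x^k+w$ and has diameter at most $D+2$. All points of $P_{k+1}+B$ satisfy $w^Tx\le\beta+1$.

Apply the volume step to $P_k+B$, with center $x^k+w$ and ratio $d_k/(D+2)$. Since $\operatorname{vol}(X+B)>0$, it gives $\sum_kd_k^N<\infty$. By (7), the violation $v_k=\max_j(h_j(x^k)-b_j)^+$ tends to zero. Every limit point of $(x^k)$ therefore lies in $X$. The values $f(x^k)$ are nonincreasing and at least $f^*$, so continuity gives $f(x^k)\downarrow f^*$.

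Now assume (A1). If variable $i$ occurs in row $j$, then

$$(1-\delta_{jk})\,x_i^k\,h_j(e_i)\le(1-\delta_{jk})\,h_j(x^k)\le v_k .$$

Hence $x^k-\tilde x^k\to0$. The function $e^f$ is uniformly continuous on $P_1$, so $e^{f(\tilde x^k)}\to e^{f^*}>0$. The remaining claims follow. ∎

## 3 Robust Multipath Rate Control

### 3.1 Robust Formulation

In the example of [1], user $s$ sends at rate $x_s\ge0$, and the objective is $f(x)=\sum_sf_s(x_s)$. Link $l$ has capacity $c_l$, carries the primary load $\sum_sr_{ls}x_s$, and lies on the paths in $T(l)$. Path $p$ backs up the users in $\mathcal E_p$, with fractions $b_{ps}$, and must tolerate $\Gamma_p$ failures. All coefficients are nonnegative. The constraints are

$$\sum_sr_{ls}x_s+\sum_{p\in T(l)}\sum_{s\in\mathcal F_p}b_{ps}x_s\le c_l \tag{8}$$

for every link $l$ and every choice of sets $\mathcal F_p\subseteq\mathcal E_p$ with $|\mathcal F_p|=\Gamma_p$.

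A worst-case constraint at $x$ is obtained by letting each $\mathcal F_p$ index the $\Gamma_p$ largest numbers $b_{ps}x_s$. Its coefficients are nonnegative. Thus Algorithm 3 of [1], started from the nominal constraints and with exact subproblem solutions, is an instance of Algorithm 1 satisfying (4) with $\kappa=1$.

### 3.2 Active-set Algorithm

To save messages, [1] also discards slack constraints.

**Algorithm 2** *(Active-set method [1, Algorithm 4])* Start with a finite list of valid linear constraints, such as the nominal ones. For $k=1,2,\dots$:

1. Find a maximizer $x^k$ of $f$ subject to the list and $x\succeq0$.
2. Delete the listed constraints that are slack at $x^k$.
3. For each link, add a constraint (8) that is worst-case at $x^k$.

The polytopes are no longer nested, so the objective replaces volume as the measure of progress. The next statement is [1, Theorem 7]. Its proof follows the standard pattern for constraint dropping [7,12], and we claim no novelty for it. It avoids the KKT conditions and the differentiability used in [1].

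**Theorem 2** *Suppose that $f$ is strictly concave where it is finite, and that Step 1 always returns an exact maximizer of finite value. Then $f(x^k)$ strictly decreases until $x^k$ is the robust optimum, which happens after finitely many iterations.*

*Proof* The point $x^{k+1}$ satisfies every constraint of iteration $k$ that is tight at $x^k$. Hence $y=(1-t)x^k+tx^{k+1}$ is feasible at iteration $k$ for small $t>0$. If $x^{k+1}\ne x^k$, then

$$f(x^k)\ge f(y)>(1-t)f(x^k)+tf(x^{k+1}),$$

so $f(x^{k+1})<f(x^k)$. Only finitely many lists can occur, so $x^{k+1}=x^k$ for some $k$. At the first such $k$, the point $x^k$ satisfies its own worst-case constraints and is therefore robustly feasible. As it maximizes $f$ over a relaxation, it is optimal. ∎

## 4 Conclusions

The convergence theorem of [1] fails for arbitrary effective cuts. For monotone constraints and a bounded nominal polytope, it holds with projection or worst-case cuts, provided the optimal value is nonzero when the gap is measured in relative terms. With positive right-hand sides and a finite concave objective, one fact explains this: every cut removes a scaled copy of the current polytope, and the scale bounds the gap up to a constant.
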